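\documentclass[twocolumn,pre,amsmath,amssymb]{revtex4-1}

\usepackage{amsthm}
\usepackage{times}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Four replicas are necessary and sufficient for learning the structure of fluctuating Ising models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
{\bf One Sentence Summary:} The graph of an Ising model can be learned efficiently when all its parameters change arbitrarily after every four samples, and cannot be learned when they change after every three.\\
\linebreak{}
Exact methods for the inverse Ising problem assume that one Hamiltonian generates all the data. Analog samplers and living systems violate this assumption, and pooling their output produces interactions that do not exist. We consider data arriving in batches of $K$ independent replicas, where each batch has its own arbitrary couplings and fields on a common graph with $N$ nodes and degree at most $d$. For $K=4$ we give an algorithm, Replica Screening, that recovers the graph at any temperature from $O(\ln N)$ batches in nearly quadratic time, without estimating any of the Hamiltonians. For $K\le3$ the graph is not identifiable. We determine the optimal number of batches, as a function of system size, temperature, coupling strength and batch size, up to a factor depending on $d$. If every coupling keeps its sign, two replicas identify the graph, but the threshold at four persists as a computational one: with two or three replicas, every statistical query algorithm has cost $N^{\Omega(d)}$.
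\end{abstract}

\maketitle

\section*{Introduction}

An Ising model on a graph $G=(V,E)$ with $N$ nodes gives the spin configuration $\sigma\in\{-1,+1\}^V$ the probability
\begin{equation}
P_{J,H}(\sigma)\propto\exp\Big(\sum_{(i,j)\in E}J_{ij}\sigma_i\sigma_j+\sum_{i\in V}H_i\sigma_i\Big),
\end{equation}
where the couplings $J$ and the fields $H$ include the inverse temperature. The inverse Ising problem asks which spins interact directly, given observed configurations. It is difficult because strongly correlated spins may be far apart in $G$, especially at low temperature.

When all samples come from the same model, the problem is well understood. A search over neighborhoods recovers a graph of degree $d$ from $O(\ln N)$ samples in time $N^{O(d)}$ \cite{BMS}. Bresler's greedy algorithm takes nearly quadratic time, with a sample size doubly exponential in the interaction strength \cite{Bresler}. Interaction Screening \cite{VMLC} and multiplicative weights \cite{KM} make this dependence singly exponential, which is unavoidable \cite{SW}. Recent extensions cover dependent samples \cite{GM}, dense spin glasses \cite{CK} and limited statistics \cite{JSVLM}, in each case for a fixed Hamiltonian.

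Lokhov, Vuffray, Misra and Chertkov \cite{LVMC} compared the exact estimators and applied them to a D-Wave quantum annealer. That experiment lies outside the theory. The data were collected in $50$ batches, and each programming of the chip added new random biases. The authors pointed out that errors caused by this noise were hard to tell from statistical errors. Later work showed that fluctuating parameters make the annealer display links that are absent from its hardware \cite{VCKL}, and a similar effect of nonstationarity is known in neural recordings \cite{TRMH}. More data do not remove such links, because a mixture of Ising models on $G$ is in general not Markov with respect to $G$. This raises the question we study: \emph{for how many samples must a Hamiltonian stay fixed in order for its graph to be learnable?}

Earlier approaches restrict either the fluctuations or their speed. Estimators for time-varying networks \cite{KSAX} and for several related populations \cite{GCLMZ} rely on many samples from each nearly constant model. Pooled logistic regression succeeds for suitably random perturbations of one model, under incoherence conditions \cite{XH}. Effective couplings fitted to bond-disordered systems are studied in \cite{Ashraf}. The closest work is that of Tan, Ning, Witten and Liu \cite{TNWL}, who eliminate hidden variables by comparing two replicates, as in conditional logistic regression \cite{Chamberlain}. In our language, their method allows arbitrary fields and requires constant couplings. Mixture theory suggests that unrestricted fluctuations could be out of reach, since identifying a general mixture of $n$ distributions takes $2n-1$ samples per batch \cite{VS}.

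We show that for the graph the answer is four samples, whatever the number of different Hamiltonians, the size of the system or its temperature. Several ingredients are classical. We use the duplicate variables of Lebowitz and Percus \cite{Lebowitz,Percus}, and four-sample statistics are familiar from independence testing \cite{BD}. The algorithm couples replicas in the manner of Franz and Parisi \cite{FP} and updates weights as in the algorithms of Littlestone and Clarkson \cite{Littlestone,Clarkson}. The main new step is an inequality showing that true neighbors stand out among the correlations of coupled replicas, even in the presence of long-range order. It follows from Gaussian domination \cite{FSS} and the bound on weights of threshold functions \cite{MTT}. In the opposite direction, we construct a fluctuating antiferromagnet whose edges are invisible to all low-order statistics of three replicas.

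\section*{Results}

\subsection*{Fluctuating Ising models}

Let $G$ have $N\ge2$ nodes and degree at most $d$, and let $\partial i$ be the neighborhood of $i$. The data consist of $M$ batches. Batch $m$ contains $K$ samples, called replicas, from $P_{J^{(m)},H^{(m)}}$, and all $MK$ samples are independent. The sequence of parameters is unknown and arbitrary, except that $J^{(m)}_{ij}=0$ for $(i,j)\notin E$ and
\begin{equation}
|H_i^{(m)}|+\sum_{j}|J^{(m)}_{ij}|\le\gamma\quad\text{for all }i,m.
\label{eq:width}
\end{equation}
Random sequences are covered by conditioning on them. We write $\langle\cdot\rangle_M$ for the empirical average over batches, and use an overline for the average of a function of the parameters over $m=1,\dots,M$.

Edges must carry some signal. The usual requirement is
\begin{equation}
|J^{(m)}_{ij}|\ge\alpha\quad\text{for all }(i,j)\in E\text{ and all }m.
\label{eq:strong}
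\end{equation}
Our main algorithm needs only
\begin{equation}
\overline{J_{ij}^2}\ge\alpha^2\quad\text{for all }(i,j)\in E,
\label{eq:weak}
\end{equation}
so an edge may be switched off in most batches. Under either condition its mean coupling may be zero. The bounds $d\ge1$, $\gamma\ge1$ and $0<\alpha\le1/20$ are known to the learner, and $c,C$ denote positive absolute constants.

\subsection*{Replica Screening method}

Interaction Screening cancels the local field of a spin using trial values of the parameters. Here no single trial value is correct, so we cancel the field against another replica. From the four replicas of a batch, form
\begin{equation}
t=\tfrac12(\sigma^1-\sigma^2),\qquad u=\tfrac12(\sigma^3-\sigma^4),
\end{equation}
which take values in $\{0,\pm1\}^V$. For a set $A\subseteq V\setminus\{i,j\}$, put
\begin{equation}
\zeta=\ind[t_A=0]\,t_it_j,\qquad \zeta'=\ind[u_A=0]\,u_iu_j.
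\label{eq:zeta}
\end{equation}
If $A\supseteq\partial i\setminus\{j\}$, all parameters other than $J_{ij}$ drop out of the conditional law of $t_i$, and
\begin{equation}
\E\zeta=v\tanh(2J_{ij}),\qquad v=\Prob(\zeta\ne0)>0.
\label{eq:screen}
\end{equation}
This is derived in Materials and Methods. The mean of $\zeta\zeta'$ is the square of \eqref{eq:screen}, so different batches cannot cancel one another.

The difficulty is to find a small set containing $\partial i$ without trying $N^d$ candidates. The entropy argument of \cite{Bresler} does not apply, because each additional agreement between replicas reweights the unknown Hamiltonians. We proceed by attracting the replicas to each other. Fix $i$, give the other spins positive weights $w_j$ with sum $\lambda$, and define
\begin{align}
S&=\{j\ne i:w_j\ge1\},\nonumber\\
W(t)&=\ind[t_S=0]\exp\Big(-\sum_{j\ne i}w_jt_j^2\Big),\label{eq:W}\\
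\widehat g_j&=\big\langle W(t)W(u)\,t_it_j\,u_iu_j\big\rangle_M.\nonumber
\end{align}
The algorithm treats each node $i$ as follows. Its constants $\lambda$ and $\tau$ do not depend on $N$ and are given in Eq.~\eqref{eq:constants}.
\begin{enumerate}
\item Start from $w_j=\lambda/(N-1)$.
\item Compute $S$ and the scores $\widehat g_j$. If all scores are at most $\tau$, go to step 4.
\item Double every $w_j$ with $\widehat g_j>(2d/\lambda)\sum_kw_k|\widehat g_k|$. Rescale the weights to sum to $\lambda$ and return to step 2. Abort if this step is reached more than $6d\ln(2N)$ times.
\item Output those $j\in S$ for which $\langle\zeta\zeta'\rangle_M>\tau$, with $A=S\setminus\{j\}$.
\end{enumerate}

\begin{theorem}\label{thm:fast}
Let $K=4$, and assume \eqref{eq:width} and \eqref{eq:weak}. If
\begin{equation}
M\ge e^{C_d\gamma}\,\alpha^{-4}\ln(N/\epsilon),
\end{equation}
then Replica Screening returns $G$ with probability at least $1-\epsilon$, using $O(dMN^2\ln N)$ operations. One may take $C_d=Cd^{d+4}$. If the nonzero couplings within each batch have equal magnitudes, one may take $C_d=Cd^4$.
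\end{theorem}

The reason is the following inequality. For a single Hamiltonian, the correlations $c_j=\E[W(t)t_it_j]$ obey
\begin{equation}
\sum_{j\ne i}w_jc_j^2\le d^{d+1}\big[6\gamma+\ln(16ed)\big]\sum_{k\in\partial i}c_k^2.
\label{eq:key}
\end{equation}
It can be averaged over any sequence of Hamiltonians, and four replicas measure $\overline{c_j^2}$. The factor on the right does not depend on the total weight $\lambda$. For large $\lambda$, therefore, some true neighbor scores far above the weighted average, until $S$ contains all of $\partial i$. Repeated doubling moves weight onto the neighbors in $O(d\ln N)$ rounds.

\subsection*{Optimal number of replicas and batches}

Let $M^*(K)$ be the least number of batches from which some procedure, efficient or not, returns $G$ with probability at least $2/3$ for all graphs and sequences satisfying \eqref{eq:width} and \eqref{eq:strong}.

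\begin{theorem}\label{thm:minimax}
(a) If $K\le3$, then $M^*(K)=\infty$.

(b) If $4\le K\le e^{4\gamma}/\alpha^2$, then
\begin{equation}
c\le\frac{M^*(K)}{\big(e^{4\gamma}/(\alpha^2K)\big)^2\ln N}\le Cd\,16^d.
\end{equation}
The upper bound is attained in time $O_d(MKN^{2d+1})$.
\end{theorem}

With four replicas and fixed degree, the optimal number of batches is thus of order $e^{8\gamma}\alpha^{-4}\ln N$. Replica Screening has the optimal dependence on $N$ and $\alpha$, and the correct singly exponential form in $\gamma$. The total number of samples $KM^*(K)$ falls as $1/K$ throughout the range in (b), which quantifies the benefit of keeping a device stable for longer.

\subsection*{Couplings of fixed sign}

The example behind Theorem~\ref{thm:minimax}(a) has a coupling that changes sign. If this is ruled out, the means \eqref{eq:screen} cannot cancel and two replicas identify the graph. However, they do not allow it to be found quickly.

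We prove this in the statistical query model \cite{Kearns,FGRVX}. The Hamiltonians are drawn independently from a fixed distribution. An algorithm adaptively submits functions of one batch with values in $[-1,1]$, and receives their expectations up to an arbitrary error of at most $\tau$. The \emph{cost} of $n_q$ queries is $n_q/\tau^2$. Replica Screening is an algorithm of this type, of cost $O(N^2\ln N)$ for fixed $d,\gamma,\alpha$.

\begin{theorem}\label{thm:signs}
Assume \eqref{eq:width} and \eqref{eq:strong}, and suppose that each coupling has the same sign in all batches.

(a) For $K=1$ the graph is not identifiable. For $K=2$ it can be recovered with probability $1-\epsilon$ from $Cd\,4^de^{4\gamma}\alpha^{-2}\ln(N/\epsilon)$ batches, in time $O_d(MN^{2d+1})$.

(b) For each $d\ge310$ there are $\alpha,\gamma,c_d>0$, depending only on $d$, with the following property. If $K\le3$ and $N>d+1$, every statistical query algorithm that recovers $G$ with probability at least $2/3$ has cost at least $c_dN^{\lfloor d/155\rfloor}$. This holds even if all couplings are known to be antiferromagnetic.
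\end{theorem}

Lower bounds of order $N^{\Omega(d)}$ were known for graphical models with many-body interactions, which can encode parities \cite{BGS}. In Theorem~\ref{thm:signs} every Hamiltonian is pairwise, and each one alone could be learned in nearly quadratic time. The hardness comes entirely from the fluctuations, and a fourth replica removes it.

\subsection*{Separating noise from statistical error}

Once $G$ is known, the same data address the difficulty met in the annealer experiment of \cite{LVMC}. For an edge $(i,j)$ take $A=\partial i\setminus\{j\}$. By \eqref{eq:screen}, the empirical averages of $|\zeta\zeta'|$, $\zeta|\zeta'|$ and $\zeta\zeta'$ have expectations
\begin{equation}
a_p=\overline{v^2\tanh^p(2J_{ij})},\qquad p=0,1,2.
\end{equation}
By Hoeffding's inequality, with probability $1-\epsilon$ their errors are $O(\sqrt{\ln(N/\epsilon)/M})$ on all edges. Lemma~\ref{lem:screen} bounds $a_0$ below independently of $N$.

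The ratios $a_1/a_0$ and $a_2/a_0-(a_1/a_0)^2$ are the mean and variance of $\tanh(2J_{ij})$ over batches, with positive weights $v^2$. The variance vanishes exactly when this coupling is constant. In that case $J_{ij}=\frac12\artanh(a_1/a_0)$, however strongly the other parameters fluctuate.

\section*{Discussion}

Table~\ref{tab:summary} collects the results. Structure learning does not require a stationary source or a model of its noise. The theorems cover a drifting temperature, random gauge transformations, and any number of hidden variables acting on fields and couplings, provided that these stay fixed for four independent samples and respect the stated bounds.

\begin{table}[t]
\caption{{\bf Learning the graph from $K$ replicas per Hamiltonian.} The entries give the statistical query cost at fixed $d$, $\gamma$ and $\alpha$, in the worst case over $\gamma$ and $\alpha$. In every identifiable case, $O(\ln N)$ batches suffice.}
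\label{tab:summary}
\begin{ruledtabular}
\begin{tabular}{lcc}
 & Arbitrary signs & Fixed signs\\
\hline
$K=1$ & not identifiable & not identifiable\\
$K=2,3$ & not identifiable & $N^{\Theta(d)}$\\
$K\ge4$ & $O(N^2\ln N)$ & $O(N^2\ln N)$
\end{tabular}
\end{ruledtabular}
\end{table}

The number four has an algebraic origin. With $K$ replicas one can measure averages of polynomials of degree $K$ in the Gibbs probabilities. Independence is expressed by quadratic equations, and their squares have degree four. The two lower bounds show that cubic polynomials cannot take the place of these squares.

Some questions remain open. The optimal exponent $8\gamma$ is attained here by exhaustive search, while the fast algorithm has exponent $C_d\gamma$. For general real couplings its sample bound is doubly exponential in $d$, and we do not know whether this is necessary. The constants are far too large to predict practical performance, which we have not tested. The proof of Theorem~\ref{thm:signs}(b) gives no estimate of $\alpha$ and $\gamma$, so it leaves open whether weak noise is already hard.

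\section*{Materials and Methods}

\subsection*{Screening property of two replicas}

Fix one Hamiltonian and set $q=\frac12e^{-2\gamma}$. By \eqref{eq:width}, a spin takes either value with probability at least $q$ given all the other spins, and hence given any subset of them. Write $J_i\cdot t=\sum_kJ_{ik}t_k$ and
\begin{equation}
\psi(t)=|t_i|\tanh(2J_i\cdot t).
\end{equation}

\begin{lemma}\label{lem:screen}
If a function $F(\sigma^1,\sigma^2)$ does not depend on site $i$, then $\E[t_iF]=\E[\psi F]$. In particular, \eqref{eq:screen} holds when $A\supseteq\partial i\setminus\{j\}$. For every $A\subseteq V\setminus\{i,j\}$,
\[
\Prob(t_A=0)\ge2^{-|A|},\qquad v\ge2^{-|A|}q^2.
\]
The first bound holds for every $A\subseteq V$.
\end{lemma}

\begin{proof}
Condition on both replicas away from $i$ and on $|t_i|=1$. Then $\sigma^1_i=t_i=-\sigma^2_i$, so the field $H_i$ cancels and the conditional weight is proportional to $\exp(2t_i\,J_i\cdot t)$. This proves the identity. Taking $F=\ind[t_A=0]t_j$ gives \eqref{eq:screen}, since $J_i\cdot t=J_{ij}t_j$ when $t_A=0$.

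By Cauchy--Schwarz, $\Prob(t_A=0)=\sum_s\Prob(\sigma_A=s)^2\ge2^{-|A|}$. Given $\sigma^1$ and $\sigma^2_A$, the second replica differs from the first at both $i$ and $j$ with probability at least $q^2$.
\end{proof}

\subsection*{Gaussian domination for coupled replicas}

The weight $W$ prevents the difference of two replicas from having a large component in any fixed direction. The proof is the Fourier argument of \cite{FSS}, and uses only that the replicas are independent and identically distributed. Write $(x,y)_w=\sum_{j\ne i}w_jx_jy_j$.

\begin{lemma}\label{lem:gauss}
For every real vector $b$,
\[
\E\big[W(t)\,e^{2(t,b)_w}\big]\le e^{(b,b)_w}\,\E W(t).
\]
\end{lemma}

\begin{proof}
For a real vector $y$ indexed by $V\setminus\{i\}$, let
\[
\chi(y)=\E\big[\ind[t_S=0]e^{\mathrm iy\cdot t}\big]=\sum_s\Big|\E\big[\ind[\sigma_S=s]e^{\mathrm iy\cdot\sigma/2}\big]\Big|^2.
\]
Thus $\chi\ge0$. Let the $y_j$ be independent centered Gaussian variables with variances $2w_j$. Then
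\[
\E\big[\ind[t_S=0]e^{-(t-b,t-b)_w}\big]=\E_y\big[e^{-\mathrm iy\cdot b}\chi(y)\big]\le\E_y\chi(y),
\]
and the last expression equals $\E W(t)$. Expanding the square gives the claim.
\end{proof}

\onecolumngrid

\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{section}{0}

\vspace{1cm}
\begin{center}
{\bf {\Large Supplementary Text}}
\end{center}

Section~\ref{sec:fast} analyzes Replica Screening and proves Theorem~\ref{thm:fast}. Section~\ref{sec:minimax} proves Theorem~\ref{thm:minimax}(b) and the positive part of Theorem~\ref{thm:signs}(a). The two non-identifiability statements are proved in section~\ref{sec:three}, and Theorem~\ref{thm:signs}(b) in section~\ref{sec:hard}.

\section{Analysis of Replica Screening}
\label{sec:fast}

Set $R^2=d^{d+1}$ in general, and $R^2=d$ if the nonzero couplings within each batch have equal magnitudes. The constants of the algorithm are
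\begin{equation}
\ell=\ln\frac{2ed}{q^3}=6\gamma+\ln(16ed),\qquad
\lambda=8d^2R^2\ell,\qquad
B_0=\frac{2^{-\lambda}q^3\alpha}{e(1+\gamma)},\qquad
\tau=\frac{B_0^2}{8d^2R^2}.
\label{eq:constants}
\end{equation}
We will use the following representation of $W$. Put $\pi_j=1$ for $j\in S$ and $\pi_j=1-e^{-w_j}$ otherwise, so that $\pi_j\le w_j$. Let the random set $A\subseteq V\setminus\{i\}$ contain each $j$ independently with probability $\pi_j$. Then
\begin{equation}
W(t)=\prod_{j\ne i}(1-\pi_jt_j^2)=\E_A\ind[t_A=0],\qquad \E_A|A|\le\lambda.
\label{eq:randomset}
\end{equation}

\subsection{Estimates for a single Hamiltonian}

The first lemma is the classical bound on threshold weights \cite{MTT}, stated for ternary inputs.

\begin{lemma}\label{lem:weights}
For each batch and each node $i$, there is $z\in\mathbb R^{\partial i}$ with $\|z\|_2\le R$ such that $z\cdot x\ge1$ for all $x\in\{0,\pm1\}^{\partial i}$ with $J_i\cdot x>0$.
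\end{lemma}

\begin{proof}
If the nonzero couplings have equal magnitudes, take $z_k=\sgn J_{ik}$. In general, set $z_k=0$ where $J_{ik}=0$ and discard those coordinates. The required inequalities define a polyhedron, which contains a large multiple of $J_i$. It contains no line, because the inequalities include $z_k\sgn J_{ik}\ge1$ for every $k$. Hence it has a vertex, which solves $Xz=(1,\dots,1)^\top$ for a nonsingular matrix $X$ of order at most $d$ with entries in $\{0,\pm1\}$. Since $|\det X|\ge1$, Cramer's rule and Hadamard's inequality give $|z_k|\le d^{d/2}$.
\end{proof}

Fix a node $i$, weights $w$ with sum $\lambda$, and one Hamiltonian. Define
\[
Z=\E W,\qquad B=\E\big[W|\psi|\big],\qquad c_j=\E[Wt_it_j]=\E[W\psi\,t_j],
\]
where the last equality is Lemma~\ref{lem:screen}. By \eqref{eq:randomset}, Lemma~\ref{lem:screen} and Jensen's inequality, $Z\ge\E_A2^{-|A|}\ge2^{-\lambda}$.

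\begin{lemma}\label{lem:main}
The following inequalities hold:
\begin{align}
B&\ge e^{-1}q^3Z\tanh(2|J_{ik}|)\quad\text{for every }k\notin S\cup\{i\},\label{eq:Blow}\\
\sum_{k\in\partial i}c_k^2&\ge B^2/R^2,\label{eq:near}\\
\sum_{j\ne i}w_jc_j^2&\le\ell B^2.\label{eq:far}
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:Blow}, let $W_0=We^{w_kt_k^2}$. This function does not depend on the sites $i,k$, and $e^{-1}W_0\le W\le W_0$ because $w_k<1$. Condition on both replicas outside $\{i,k\}$. For at least one sign $s$, the value $t_k=s$ makes $|J_i\cdot t|\ge|J_{ik}|$. The event $\sigma^1_k=s$, $\sigma^2_k=-s$, $\sigma^2_i=-\sigma^1_i$ has conditional probability at least $q^3$, and on it $|\psi|\ge\tanh(2|J_{ik}|)$. Hence $B\ge e^{-1}q^3\tanh(2|J_{ik}|)\,\E W_0$, and $\E W_0\ge Z$.

For \eqref{eq:near}, take $z$ from Lemma~\ref{lem:weights}. Applying that lemma to $t$ or to $-t$ shows that $\psi(t)\,z\cdot t\ge|\psi(t)|$ for all $t$. Thus $\sum_{k\in\partial i}z_kc_k\ge B$, and Cauchy--Schwarz gives the claim.

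For \eqref{eq:far} we may assume $B>0$, since $|c_j|\le B$. Choose $k\notin S\cup\{i\}$ with $|J_{ik}|$ maximal. Wherever $W\ne0$ we have $|\psi|\le\tanh(2d|J_{ik}|)\le d\tanh(2|J_{ik}|)$. By \eqref{eq:Blow}, the probability density $W|\psi|/B$ therefore satisfies
\[
\frac{W|\psi|}{B}\le\frac{ed}{q^3}\,\frac{W}{Z}.
\]
Let $\E'$ be the expectation under this density, and let $b_j=c_j/B$. Then
\[
(b,b)_w=\frac1B\,\E\big[W\psi\,(t,b)_w\big]\le\E'\big|(t,b)_w\big|.
\]
Jensen's inequality, followed by Lemma~\ref{lem:gauss} for $b$ and for $-b$, gives
\[
e^{2(b,b)_w}\le\E'e^{2|(t,b)_w|}
\le\frac{ed}{q^3Z}\,\E\Big[W\big(e^{2(t,b)_w}+e^{-2(t,b)_w}\big)\Big]
\le\frac{2ed}{q^3}\,e^{(b,b)_w}.
\]
Hence $(b,b)_w\le\ell$, which is \eqref{eq:far}.
\end{proof}

Inequalities \eqref{eq:near} and \eqref{eq:far} together give \eqref{eq:key}.

\subsection{Concentration for all weights simultaneously}

The weights are chosen from the data, so we need a uniform bound. For nodes $i\ne j$ and sets $A,A'\subseteq V$, let $\Delta(i,j,A,A')$ be the difference between $\langle\ind[t_A=0]\ind[u_{A'}=0]\,t_it_ju_iu_j\rangle_M$ and its expectation. The batches are independent, so Hoeffding's inequality gives $\Prob(|\Delta|\ge x)\le2e^{-Mx^2/2}$. Since $\sum_AN^{-|A|}\le e$, a union bound shows that, with probability at least $1-\epsilon$,
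\begin{equation}
\Delta(i,j,A,A')^2\le\frac2M\Big[(|A|+|A'|+2)\ln N+\ln\frac{2e^2}{\epsilon}\Big]
\quad\text{for all }i,j,A,A'.
\label{eq:uniform}
\end{equation}
Suppose that \eqref{eq:uniform} holds and that
\begin{equation}
M\ge\frac{2}{\tau^2}\Big[(2\lambda+2)\ln N+\ln\frac{2e^2}{\epsilon}\Big].
\label{eq:Mfast}
\end{equation}
Put $g_j=\overline{c_j^2}$. Within a batch, $t$ and $u$ are independent and have the same law. Hence \eqref{eq:randomset} gives $\widehat g_j-g_j=\E_{A,A'}\Delta(i,j,A,A')$, where $A'$ is an independent copy of $A$. By Jensen's inequality, $|\widehat g_j-g_j|\le\tau$ for all $i$, $j$ and $w$. Since $|S|\le\lambda$, the statistics in step 4 are also accurate to within $\tau$.

The right side of \eqref{eq:Mfast} is at most $e^{C\lambda}\alpha^{-4}\ln(N/\epsilon)$, and $\lambda\le Cd^3R^2\gamma$. So \eqref{eq:Mfast} follows from the hypothesis of Theorem~\ref{thm:fast}.

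\subsection{Proof of Theorem~\ref{thm:fast}}

The rest of the argument is deterministic and uses only that the statistics are accurate to within $\tau$. It therefore also applies to statistical queries, with the overline read as an expectation over Hamiltonians.

{\bf Stopping rule.} If $\partial i\subseteq S$, then $W\psi=0$. All $g_j$ vanish, and the algorithm goes to step 4. Suppose instead that some $k\in\partial i$ lies outside $S$. For $0\le x\le\gamma$ we have $\tanh2x\ge x/(1+\gamma)$. Thus \eqref{eq:Blow} and \eqref{eq:weak} give $\overline{B^2}\ge B_0^2$. Let $k^*\in\partial i$ maximize $g_k$ over $\partial i$, and write $g^*=g_{k^*}$. Averaging \eqref{eq:near} over batches yields
\begin{equation}
g^*\ge\frac{\overline{B^2}}{dR^2}\ge8d\tau.
\label{eq:gstar}
\end{equation}
Then $\widehat g_{k^*}\ge\frac78g^*>\tau$. The algorithm therefore goes to step 4 exactly when $\partial i\subseteq S$.

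{\bf Progress.} Suppose that $\partial i\not\subseteq S$. By \eqref{eq:far} and \eqref{eq:gstar},
\[
\frac1\lambda\sum_jw_j|\widehat g_j|\le\frac{\ell\,\overline{B^2}}{\lambda}+\tau\le\frac{g^*}{8d}+\frac{g^*}{8d}.
\]
The threshold in step 3 is thus at most $g^*/2$, so $w_{k^*}$ is doubled. By Markov's inequality, the weights selected for doubling have sum at most $\lambda/(2d)$. The rescaling therefore divides all weights by at most $1+1/(2d)$. It follows that $\Psi=\sum_{k\in\partial i}\ln w_k$ increases by at least
\[
\ln2-d\ln\Big(1+\frac1{2d}\Big)\ge\ln2-\frac12>\frac16.
\]
If $\lambda\ge N-1$, then $S=V\setminus\{i\}$ initially and no update occurs. Otherwise all weights start in $[1/N,1)$. They never exceed $2$, because $\widehat g_j=0$ for $j\in S$ and such weights are not doubled. So $\Psi$ can increase by at most $d\ln(2N)$, and there are at most $6d\ln(2N)$ updates.

{\bf Output.} In step 4 we have $S\supseteq\partial i$. By Lemma~\ref{lem:screen}, the statistic for $j\in S$ is within $\tau$ of $\overline{v^2\tanh^2(2J_{ij})}$, where $v\ge2^{-\lambda}q^2$. This quantity is zero for $j\notin\partial i$, and at least $B_0^2\ge8\tau$ for $j\in\partial i$. The output is therefore $\partial i$.

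Each round, and the final step, takes $O(MN)$ operations per node. This proves Theorem~\ref{thm:fast}. \qed

\section{The optimal number of batches}
\label{sec:minimax}

\subsection{Upper bounds}

As in \cite{BMS}, we search over candidate neighborhoods. Consider triples $(i,U,j)$ with $j\in U\subseteq V\setminus\{i\}$ and $|U|\le2d$. Call a triple \emph{valid} if $U\supseteq\partial i$. Suppose that we have a test which, on every valid triple, is positive exactly when $j\in\partial i$.

Accept a set $D\subseteq V\setminus\{i\}$ with $|D|\le d$ if, for all triples $(i,U,j)$ with $U\supseteq D$, the test is positive exactly when $j\in D$. The set $\partial i$ is accepted. If $D$ is accepted, the choice $U=D\cup\partial i$ shows that $D=\partial i$. There are at most $2dN^{2d+1}$ triples, so it remains to construct a test with small error on a given valid triple. We use the variable $\zeta$ of \eqref{eq:zeta} with $A=U\setminus\{j\}$, for which $v\ge v_0:=4^{-d}q^2$.

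{\bf Combining votes.} Suppose that batch $m$ produces a vote $Y_m\in\{0,\pm1\}$ with $\Prob(Y_m\ne0)\ge p$. Suppose also that $\E[Y_m\mid Y_m\ne0]$ is zero for a non-edge, and that for an edge it is at least $\kappa$ for all $m$, or at most $-\kappa$ for all $m$. Let $k=\sum_m|Y_m|$, and declare an edge if $|\sum_mY_m|>\kappa k/2$. Conditioning on all $|Y_m|$ and applying Hoeffding's inequality bounds the error probability by
\begin{equation}
2\,\E e^{-k\kappa^2/8}\le2\big[1-p(1-e^{-\kappa^2/8})\big]^M\le2e^{-Mp\kappa^2/16}.
\end{equation}
Hence $Cd\,(p\kappa^2)^{-1}\ln(N/\epsilon)$ batches suffice to recover $G$ with probability $1-\epsilon$.

{\bf Fixed signs.} For $K=2$ take $Y=\zeta$. By Lemma~\ref{lem:screen} we may use $p=v_0$ and $\kappa=\tanh2\alpha$. This proves the positive part of Theorem~\ref{thm:signs}(a).

{\bf Arbitrary signs.} Let $n=\lfloor K/4\rfloor$. From one batch form two disjoint groups of $n$ disjoint pairs of replicas, and let $T$ and $T'$ be the sums of $\zeta$ over the two groups. Set
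\[
s_0=\max\big\{1,\sqrt{nv_0/2}\big\},\qquad Y=\sgn(TT')\,\ind\big[|T|\ge s_0,\ |T'|\ge s_0\big].
\]
By \eqref{eq:screen}, $\Prob(\zeta=1)=e^{4J_{ij}}\Prob(\zeta=-1)$. Reversing all signs gives $\Prob(T=s)=e^{4sJ_{ij}}\Prob(T=-s)$, so the mean of $\sgn T$ given $|T|$ is $\tanh(2J_{ij}|T|)$. Since $T$ and $T'$ are independent and share the same coupling, we may take $\kappa=\tanh^2(2\alpha s_0)$.

To find $p$, write $\mu=\E\zeta$ and $(n)_r=n(n-1)\cdots(n-r+1)$. Then $\rho:=\E T^2=nv+(n)_2\mu^2\ge nv_0$, and
\[
\E T^4=nv+4(n)_2\mu^2+3(n)_2v^2+6(n)_3v\mu^2+(n)_4\mu^4\le4\rho+3\rho^2.
\]
As $T$ is an integer, the Paley--Zygmund inequality gives
\[
\Prob(|T|\ge s_0)\ge\Prob(T^2>\rho/2)\ge\frac{\rho}{16+12\rho}\ge\frac{\min\{1,nv_0\}}{28}.
\]
We take $p$ to be the square of the last expression. The assumption $K\le e^{4\gamma}/\alpha^2$ implies $\alpha s_0\le1$, so $\kappa\ge c\alpha^2\max\{1,nv_0\}$. Therefore $p\kappa^2\ge c(\alpha^2nv_0)^2$, with a smaller $c$. Since $n\ge K/7$, this is the upper bound in Theorem~\ref{thm:minimax}(b).

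\subsection{Lower bound}

Let $P$ be the law of two independent spins in the field $h=\gamma-\frac12$. Put $p=P(-,-)=(1+e^{2h})^{-2}$, and note that $p/(1-p)<0.08$. Let $\delta=8\alpha\le0.4$, and define
\[
\xi(\sigma)=\frac{\ind[\sigma=(-,-)]-p}{1-p},\qquad P^\pm=(1\pm\delta\xi)P.
\]
The law $P^\pm$ is proportional to $P\exp[J^\pm(1-\sigma_1)(1-\sigma_2)]$, where
\[
e^{4J^\pm}=\frac{1\pm\delta}{1\mp\delta p/(1-p)}.
\]
It is thus an Ising model with coupling $J^\pm$ and fields $h-J^\pm$. We have $\delta/2\le4|J^\pm|\le1$, so \eqref{eq:width} and \eqref{eq:strong} hold.

Under the null hypothesis, all $N$ spins are independent in the field $h$. Under the alternative, one of $L=\lfloor N/2\rfloor$ fixed disjoint pairs is chosen uniformly as the only edge. In each batch this pair follows $P^+$ or $P^-$ according to an independent fair coin.

Put $x=\delta^2\E_P\xi^2=\delta^2p/(1-p)\le C\alpha^2e^{-4\gamma}$. For a given pair, the likelihood ratio of one batch has second moment
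\[
\tfrac12\big[(1+x)^K+(1-x)^K\big]\le\cosh(Kx)\le e^{K^2x^2/2}
\]
under the null. The likelihood ratios of different pairs are independent under the null. The $\chi^2$ divergence of the alternative from the null is therefore at most $(e^{MK^2x^2/2}-1)/L$.

A procedure that succeeds with probability $2/3$ forces the total variation distance to be at least $1/3$, and hence $\chi^2\ge4/9$. Thus $M\ge2(Kx)^{-2}\ln(1+4L/9)$, which completes the proof of Theorem~\ref{thm:minimax}(b). \qed

\section{Three replicas do not determine the graph}
\label{sec:three}

Consider two spins with coupling $J$ and a common field $h$, restricted to the curve $e^{2J}\cosh2h=e^{2\alpha}$. All other spins are independent and uniform. Along this curve $\E\sigma_1\sigma_2=\tanh\alpha$, so the law of the pair is
\begin{equation}
P_x(\sigma)=\tfrac14\big[1+x(\sigma_1+\sigma_2)+\sigma_1\sigma_2\tanh\alpha\big],
\qquad x=\tfrac12(1+\tanh\alpha)\tanh2h.
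\end{equation}
The couplings $J=\alpha$, $0$ and $-\alpha$ correspond to $x=0$, $\pm x_1$ and $\pm x_2$, where $0<x_1<x_2$. In all five models $|J|+|h|\le3\alpha+\frac12\ln2\le\gamma$.

We compare two ways of drawing $x$, independently for each batch. In the first, $x=\pm x_1$ with equal probabilities, and the graph is empty. In the second, $x=\pm x_2$ with probability $x_1^2/(2x_2^2)$ each and $x=0$ otherwise. The graph then has one edge, with $|J|=\alpha$ in every batch.

In both cases the first three moments of $x$ are $0$, $x_1^2$ and $0$. Since $P_x^{\otimes K}$ is a polynomial of degree $K$ in $x$, the data have the same law when $K\le3$. This proves Theorem~\ref{thm:minimax}(a).

For $K=1$, the first ensemble gives the same data as the fixed ferromagnet $P_0$. This proves the remaining part of Theorem~\ref{thm:signs}(a). \qed

\section{Hardness of learning from three replicas}
\label{sec:hard}

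It suffices to treat $K=3$, because a query may ignore replicas. Let $n=d+1$ and $r=\lfloor d/155\rfloor-1\ge1$. We hide an antiferromagnetic clique of size $n$ among isolated spins. Matching low-order marginals by convex duality is a standard route to statistical query bounds. The work here lies in doing so with couplings of one sign.

For $a\in[-1,1]^n$, let $\mu_a$ be the product measure with magnetizations $a$. For a spin configuration $y$, the measure $\mu_y$ is the point mass at $y$. Let $\nu$ be the law on $\{\pm1\}^3$ of three replicas of one isolated spin whose magnetization is uniform on $\{\pm\frac14,\pm\frac12\}$. Every atom of $\nu$ has mass at least $1/64$. Let $\mathcal A$ be the set of Ising laws on $n$ spins with arbitrary fields and with all $\binom n2$ couplings strictly negative. Its closure $\operatorname{cl}\mathcal A$ contains every Ising law with nonpositive couplings, and every $\mu_a$.

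\subsection{Two auxiliary lemmas}

\begin{lemma}\label{lem:closure}
(i) Let $a,b\in[-1,1]^n$ have sites $j,k$ with $(a_j,b_j)=(1,-1)$ and $(a_k,b_k)=(-1,1)$. Then $(1-p)\mu_a+p\mu_b\in\operatorname{cl}\mathcal A$ for all $0<p<1$.

(ii) Let $x^1,x^2,x^3\in\{\pm1\}^n$ have sites $k_1,k_2,k_3$ such that $x^s_{k_h}=+1$ exactly when $s=h$. Then the uniform law on $\{x^1,x^2,x^3\}$ lies in $\operatorname{cl}\mathcal A$.
\end{lemma}

\begin{proof}
(i) By continuity we may assume $|a_l|,|b_l|<1$ for $l\ne j,k$. Let $J_{jk}\to-\infty$, so that $\sigma_k=-\sigma_j$. For every other site $l$, choose $H_l$ and $\theta_l$ with $H_l+\theta_l=\artanh a_l$ and $H_l-\theta_l=\artanh b_l$. Set $J_{lj}=\theta_l$ if $\theta_l\le0$, and $J_{lk}=-\theta_l$ otherwise. All other couplings are zero. The limiting law is $\mu_a$ given $\sigma_j=1$, and $\mu_b$ given $\sigma_j=-1$. The field $H_j$ can be chosen to give these two events probabilities $1-p$ and $p$.

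(ii) Write $\eta_l=(1+\sigma_l)/2$ and
\[
U(\sigma)=(\eta_{k_1}+\eta_{k_2}+\eta_{k_3}-1)^2+\sum_{l\notin\{k_1,k_2,k_3\}}\Big(\eta_l+\sum_{h:\,x^h_l=-1}\eta_{k_h}-1\Big)^2.
\]
The first square vanishes when exactly one $\eta_{k_h}$ equals $1$, and the other squares then vanish exactly when $\sigma=x^h$. The Ising law proportional to $e^{-\beta U}$ has nonpositive couplings. As $\beta\to\infty$ it tends to the required uniform law.
\end{proof}

A function on a product space has \emph{degree at most $r$} if it is a sum of functions that each depend on at most $r$ sites. We use the following form of hypercontractivity \cite[Theorem 10.21]{ODonnell}. On a product of finite probability spaces whose atoms all have mass at least $p_0$, every such function satisfies $\E f^4\le(9/p_0)^r(\E f^2)^2$.

\begin{lemma}\label{lem:anti}
Let $f$ have degree at most $r$ on a product space with $p_0\ge1/28$. If $\E f=0$ and $\Prob(f<0)\le3e^{-n/28}$, then $f\equiv0$.
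\end{lemma}

\begin{proof}
H\"older's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2$, so $\|f\|_2\le252^{r/2}\|f\|_1$. Since $f$ has mean zero, $\|f\|_1=2\E\max(-f,0)\le2\|f\|_2\Prob(f<0)^{1/2}$. Hence $\|f\|_2^2\le12\cdot252^re^{-n/28}\|f\|_2^2$. The factor on the right is less than $1$, because $n>155(r+1)$ and $155/28>\ln252$.
\end{proof}

\subsection{An antiferromagnet invisible on small sets}

We regard the law of three replicas as a law on $n$ sites, each taking values in $\{\pm1\}^3$.

\begin{lemma}\label{lem:hidden}
There is a finite mixture $Q$ of laws $P^{\otimes3}$ with $P\in\mathcal A$ whose marginal on every set of $r$ sites is $\nu^{\otimes r}$.
\end{lemma}

\begin{proof}
Suppose not. Then the vector of $r$-site marginals of $\nu^{\otimes n}$ lies outside the convex hull of the corresponding vectors of the laws $P^{\otimes3}$. In finite dimensions, a point outside a convex set can be separated from it by a hyperplane that does not contain both \cite[Theorem 11.3]{Rockafellar}. We obtain a function $f(x,y,z)$ of three configurations, of degree at most $r$ in the sites, such that
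\[
F(P):=\E_{P^{\otimes3}}f\ge0\ \text{ for all }P\in\mathcal A,\qquad \E_{\nu^{\otimes n}}f\le0,
\]
and these quantities are not all zero. All the laws involved are symmetric in the replicas, so we may take $f$ symmetric. By continuity, $F\ge0$ on $\operatorname{cl}\mathcal A$. We show in three steps that $f\equiv0$, which is a contradiction.

{\bf Product measures.} The number $\E_{\nu^{\otimes n}}f$ is the average of the nonnegative numbers $F(\mu_a)$ over $a\in\{\pm\frac14,\pm\frac12\}^n$. These numbers must all vanish. The polynomial $a\mapsto F(\mu_a)$ has degree at most three in each variable, so it vanishes identically.

{\bf Two equal arguments.} Define $\phi(a,b)=\E_{\mu_a\otimes\mu_a\otimes\mu_b}f$. This polynomial is at most quadratic in each $a_l$ and affine in each $b_l$. It has degree at most $r$ in the sites, and $\phi(a,a)=F(\mu_a)=0$. Also,
\[
F\big((1-p)\mu_a+p\mu_b\big)=3p\,\phi(a,b)+O(p^2).
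\]
Letting $p\to0$ shows that $\phi(a,b)\ge0$ whenever $(a,b)$ satisfies the hypothesis of Lemma~\ref{lem:closure}(i).

Now draw the pairs $(a_l,b_l)$ independently from $\{\pm\frac12,\pm1\}\times\{\pm1\}$. Give mass $11/28$ to each of $(\frac12,1)$ and $(-\frac12,-1)$, and mass $1/28$ to each of the other six points. Then $\E(b_l-a_l)=0$ by symmetry, and
\[
\E\big[a_l(b_l-a_l)\big]=\tfrac2{28}\big(11\cdot\tfrac14-\tfrac34+0-2\big)=0.
\]
Consider the six-dimensional space of polynomials in $(a_l,b_l)$ that are at most quadratic in $a_l$ and affine in $b_l$. The substitution $b_l=a_l$ maps it onto the polynomials of degree at most three, with kernel spanned by $b_l-a_l$ and $a_l(b_l-a_l)$. Our expectation vanishes on this kernel. It is therefore the substitution followed by a linear functional $\mathcal L$. Applying this at every site gives $\E\phi(a,b)=\mathcal L^{\otimes n}[\phi(a,a)]=0$.

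The hypothesis of Lemma~\ref{lem:closure}(i) fails with probability at most $2(27/28)^n$. By Lemma~\ref{lem:anti}, $\phi$ vanishes at every point of this product space. In particular, $f(x,x,y)=\phi(x,y)=0$ for all spin configurations $x,y$.

{\bf Three different arguments.} By the previous step and symmetry, the uniform law $P$ on three distinct configurations has $F(P)=\frac6{27}f(x^1,x^2,x^3)$. Hence $f(x^1,x^2,x^3)\ge0$ under the hypothesis of Lemma~\ref{lem:closure}(ii). For three independent uniform configurations this hypothesis fails with probability at most $3(7/8)^n$, and $\E f=F(\mu_0)=0$. Lemma~\ref{lem:anti} gives $f\equiv0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:signs}(b)}

The mixture $Q$ involves finitely many Hamiltonians, all with strictly negative couplings. Choose $\alpha\le1/20$ and $\gamma\ge1$, depending only on $d$, so that they all satisfy \eqref{eq:width} and \eqref{eq:strong}.

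Place this fluctuating clique in $V$ by a uniformly random injection $\iota$, with image $I$. The other spins are isolated, with magnetizations drawn independently in each batch as in the definition of $\nu$. Call the resulting law of a batch $D_\iota$, and let $D_0=\nu^{\otimes N}$.

The likelihood ratio $L_\iota=D_\iota/D_0$ depends only on the sites in $I$ and is at most $64^n$. In $L^2(D_0)$ we therefore have $\|L_\iota-1\|^2\le64^n$. By Lemma~\ref{lem:hidden}, $L_\iota-1$ is orthogonal to every function of at most $r$ sites.

Let $\varphi$ be a query, with orthogonal (Efron--Stein) decomposition $\varphi=\sum_{T\subseteq V}\varphi_T$ under $D_0$. Only components with $T\subseteq I$ and $|T|>r$ can correlate with $L_\iota-1$. Cauchy--Schwarz gives
\[
\big(\E_{D_\iota}\varphi-\E_{D_0}\varphi\big)^2\le64^n\sum_{T\subseteq I,\ |T|>r}\|\varphi_T\|^2.
\]
We have $\Prob(T\subseteq I)\le(n/N)^{|T|}$ and $\sum_T\|\varphi_T\|^2\le1$. By Markov's inequality, the two expectations differ by more than $\tau$ with probability at most $64^n(n/N)^{r+1}/\tau^2$ over $\iota$.

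Let the oracle answer $\E_{D_0}\varphi$ whenever this is permitted. Fix the internal randomness of the algorithm, and consider the run in which all answers are those of $D_0$. Its queries and its output do not depend on $\iota$. The true run departs from it with probability at most $n_q64^n(n/N)^{r+1}/\tau^2$, and its output is the clique on $I$ with probability at most $\binom Nn^{-1}\le1/3$. Success with probability $2/3$ therefore requires
\[
\frac{n_q}{\tau^2}\ge\frac{1}{3\cdot64^n}\Big(\frac Nn\Big)^{r+1}=c_d\,N^{\lfloor d/155\rfloor}.
\]
This proves Theorem~\ref{thm:signs}(b). \qed

\begin{thebibliography}{99}

\bibitem{BMS} G. Bresler, E. Mossel, and A. Sly, Reconstruction of Markov random fields from samples: some observations and algorithms, SIAM J. Comput. {\bf 42}, 563 (2013); arXiv:0712.1402.

\bibitem{Bresler} G. Bresler, Efficiently learning Ising models on arbitrary graphs, STOC (2015); arXiv:1411.6156.

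\bibitem{VMLC} M. Vuffray, S. Misra, A. Y. Lokhov, and M. Chertkov, Interaction screening: efficient and sample-optimal learning of Ising models, NeurIPS (2016); arXiv:1605.07252.

\bibitem{KM} A. Klivans and R. Meka, Learning graphical models using multiplicative weights, FOCS (2017); arXiv:1706.06274.

\bibitem{SW} N. Santhanam and M. J. Wainwright, Information-theoretic limits of selecting binary graphical models in high dimensions, IEEE Trans. Inf. Theory {\bf 58}, 4117 (2012); arXiv:0905.2639.

\bibitem{GM} J. Gaitonde and E. Mossel, A unified approach to learning Ising models: beyond independence and bounded width, arXiv:2311.09197.

\bibitem{CK} G. Chandrasekaran and A. Klivans, Learning the Sherrington-Kirkpatrick model even at low temperature, arXiv:2411.11174.

\bibitem{JSVLM} A. Jayakumar, S. Shukla, M. Vuffray, A. Y. Lokhov, and S. Misra, Computationally sufficient statistics for Ising models, arXiv:2602.12449.

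\bibitem{LVMC} A. Y. Lokhov, M. Vuffray, S. Misra, and M. Chertkov, Optimal structure and parameter learning of Ising models, Sci. Adv. {\bf 4}, e1700791 (2018); arXiv:1612.05024.

\bibitem{VCKL} M. Vuffray, C. Coffrin, Y. A. Kharkov, and A. Y. Lokhov, Programmable quantum annealers as noisy Gibbs samplers, PRX Quantum {\bf 3}, 020317 (2022); arXiv:2012.08827.

\bibitem{TRMH} J. Tyrcha, Y. Roudi, M. Marsili, and J. Hertz, The effect of nonstationarity on models inferred from neural data, J. Stat. Mech., P03005 (2013).

\bibitem{KSAX} M. Kolar, L. Song, A. Ahmed, and E. P. Xing, Estimating time-varying networks, Ann. Appl. Stat. {\bf 4}, 94 (2010).

\bibitem{GCLMZ} J. Guo, J. Cheng, E. Levina, G. Michailidis, and J. Zhu, Estimating heterogeneous graphical models for discrete data with an application to roll call voting, Ann. Appl. Stat. {\bf 9}, 821 (2015).

\bibitem{XH} H. Xie and J. Honorio, Meta learning for high-dimensional Ising model selection using $\ell_1$-regularized logistic regression, arXiv:2208.09539.

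\bibitem{Ashraf} A. Ashraf, Consensus in effective model inference for disordered Ising systems, arXiv:2609.10731.

\bibitem{TNWL} K. M. Tan, Y. Ning, D. M. Witten, and H. Liu, Replicates in high dimensions, with applications to latent variable graphical models, Biometrika {\bf 103}, 761 (2016).

\bibitem{Chamberlain} G. Chamberlain, Analysis of covariance with qualitative data, Rev. Econ. Stud. {\bf 47}, 225 (1980).

\bibitem{VS} R. A. Vandermeulen and C. D. Scott, An operator theoretic approach to nonparametric mixture models, Ann. Statist. {\bf 47}, 2704 (2019).

\bibitem{Lebowitz} J. L. Lebowitz, GHS and other inequalities, Commun. Math. Phys. {\bf 35}, 87 (1974).

\bibitem{Percus} J. K. Percus, Correlation inequalities for Ising spin lattices, Commun. Math. Phys. {\bf 40}, 283 (1975).

\bibitem{BD} W. Bergsma and A. Dassios, A consistent test of independence based on a sign covariance related to Kendall's tau, Bernoulli {\bf 20}, 1006 (2014).

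\bibitem{FP} S. Franz and G. Parisi, Phase diagram of coupled glassy systems: a mean-field study, Phys. Rev. Lett. {\bf 79}, 2486 (1997).

\bibitem{Littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learn. {\bf 2}, 285 (1988).

\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM {\bf 42}, 488 (1995).

\bibitem{FSS} J. Fr\"ohlich, B. Simon, and T. Spencer, Infrared bounds, phase transitions and continuous symmetry breaking, Commun. Math. Phys. {\bf 50}, 79 (1976).

\bibitem{MTT} S. Muroga, I. Toda, and S. Takasu, Theory of majority decision elements, J. Franklin Inst. {\bf 271}, 376 (1961).

\bibitem{Kearns} M. Kearns, Efficient noise-tolerant learning from statistical queries, J. ACM {\bf 45}, 983 (1998).

\bibitem{FGRVX} V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao, Statistical algorithms and a lower bound for detecting planted cliques, J. ACM {\bf 64}, 8 (2017).

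\bibitem{BGS} G. Bresler, D. Gamarnik, and D. Shah, Structure learning of antiferromagnetic Ising models, NeurIPS (2014); arXiv:1412.1443.

\bibitem{ODonnell} R. O'Donnell, \emph{Analysis of Boolean Functions} (Cambridge University Press, 2014).

\bibitem{Rockafellar} R. T. Rockafellar, \emph{Convex Analysis} (Princeton University Press, 1970).

\end{thebibliography}

\end{document}
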